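# Exact Conditions for Modifying a Kernel's Spectrum Through Its Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A Modified Spectrum Kernel (MSK) replaces the eigenvalues $\lambda_i$ of a kernel by $g(\lambda_i)$, and is computed by applying $g$ to the kernel matrix. Geifman, Barzilai, Basri and Galun justified this computation assuming bounded eigenfunctions, a Lipschitz $g$ and, for prediction, a positive ridge. We determine the role of each assumption. Bounded eigenfunctions are not needed. The Lipschitz condition is replaced by an inequality on $g$ that is necessary and sufficient, and that admits all powers and all concave maps. The ridge is needed: without it, the computed predictor need not approximate regression with the MSK. For Laplace and Matérn kernels and increasing $g$, we prove that the computed ridgeless predictor is consistent exactly when $g$ varies slowly at zero. In that case the MSK itself does not exist. A logarithmic $g$ gives an interpolator with no tuning parameter and risk of order $1/\log^2 n$ in every fixed dimension.

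## 1 Introduction

The spectrum of a kernel determines which functions are learned quickly and how much noise is fitted. Through the Neural Tangent Kernel (NTK), the same holds for wide neural networks. It is therefore useful to be able to change the spectrum while keeping the eigenfunctions.

Geifman et al. (2024) proposed a simple way to do so: apply a function $g$ to the eigenvalues of the kernel matrix. They showed that the result approaches the kernel matrix of the MSK if $g$ is Lipschitz and the eigenfunctions are uniformly bounded. They used this to approximate kernel ridge regression (KRR) with the MSK. They also ran the method with no ridge, and observed that slower eigenvalue decay reduces overfitting.

These assumptions are restrictive. A Lipschitz $g$ with $g(0)=0$ can never slow the decay, since $g(\lambda_i)\le L\lambda_i$. The standard spherical harmonics are not uniformly bounded. The ridgeless experiment is not covered at all. We therefore ask:

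> *For which functions $g$ does modifying the kernel matrix work?*

There are two answers, depending on whether the goal is to approximate the MSK or to interpolate noisy data consistently. Our contributions are as follows.

1. We find the exact condition for the modified matrix to converge, both for a given spectrum and for all kernels at once. The class of functions that work for all kernels is the same with or without bounded eigenfunctions (Section 3).
2. We show that the ridge cannot be dropped, even under the original assumptions (Section 4.1).
3. We prove that, for Sobolev kernels, the computed ridgeless predictor is consistent if and only if $g$ is slowly varying (Section 4.2).
4. We determine the order of its risk for small powers and for a logarithmic $g$, and show that the latter is nearly optimal among all fixed $g$ (Section 4.3).

## 2 Preliminaries and Background

Let $(\mathcal X,\mu)$ be a probability space. We consider kernels
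$$k(x,z)=\sum_i\lambda_i\Phi_i(x)\Phi_i(z),\qquad \lambda_i>0,\quad \sum_i\lambda_i<\infty,$$
where the $\Phi_i$ are orthonormal in $L^2(\mu)$. By Mercer's theorem, this includes all continuous positive definite kernels on compact metric spaces.

A *modifier* is a continuous function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. Its MSK is
$$k_g(x,z)=\sum_i g(\lambda_i)\Phi_i(x)\Phi_i(z).$$
We say that the MSK *exists* if $\sum_i g(\lambda_i)<\infty$, which is necessary for $k_g$ to be a Mercer kernel. For a kernel of infinite rank and a continuous $g$, this already forces $g(0)=0$.

Given i.i.d. points $x_1,\dots,x_n\sim\mu$, let $K$ and $K_g$ have entries $k(x_i,x_j)/n$ and $k_g(x_i,x_j)/n$. The computable substitute for $K_g$ is the matrix function $g(K)$, and its error is
$$\Delta_n=\|g(K)-K_g\|_F .$$
Theorem 3.2 of Geifman et al. (2024) states that $\Delta_n\to0$ almost surely (a.s.) if $k$ and $k_g$ are Mercer kernels, $g$ is Lipschitz and $\sup_i\|\Phi_i\|_\infty<\infty$.

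For prediction, put $N=n+1$, append an independent test point $x_N=x\sim\mu$, and form the matrices on all $N$ points, normalized by $1/N$. For labels $\mathbf y\in\mathbb R^n$ and a ridge $\gamma\ge0$, their predictor is
$$\tilde f_\gamma(x)=[g(K)]_{N,1:n}\big([g(K)]_{1:n,1:n}+\gamma I\big)^{-1}\mathbf y. \tag{1}$$
Replacing $g(K)$ by $K_g$ gives the KRR predictor of the MSK, which we denote by $f_\gamma(x)$. Probabilities and expectations include the test point.

## 3 Consistency of Modified Spectrum Kernels

Sampling can move an eigenvalue from $s$ to $t$. A downward move can have constant probability, while an upward move can have probability of order $s/t$. The following function records the worst expected cost of such a move.

**Definition 3.1 (Envelope).** The envelope of a modifier $g$ is
$$G(s)=\sup_{0<t\le1}\,g(t)^2\min\{1,s/t\}.$$

We first fix the spectrum.

**Theorem 3.2.** *Let $g$ be a modifier, and let $\lambda_i>0$ satisfy $\sum_i(\lambda_i+g(\lambda_i))<\infty$.*

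1. *If $\sum_iG(\lambda_i)<\infty$, then $\Delta_n\to0$ a.s. for every kernel with these eigenvalues.*
2. *If $\sum_iG(\lambda_i)=\infty$, then for some kernel with these eigenvalues, $\Delta_n$ is not bounded in probability.*

The next theorem identifies the modifiers that work for all kernels.

**Theorem 3.3.** *For a modifier $g$, the following are equivalent.*

*(a) There is a constant $C$ such that*
$$g(t)^2\le C\,\big(s+g(s)\big)\max\{1,t/s\}\qquad\text{for all }s,t\in(0,1]. \tag{2}$$

*(b) $\Delta_n\to0$ a.s. for every kernel whose MSK exists.*

*(c) $\Delta_n$ is bounded in probability for every kernel on a compact metric space whose MSK exists and whose eigenfunctions are continuous and bounded by $\sqrt2$.*

Thus either no assumption on the eigenfunctions is needed, or the error is unbounded even for some kernel with uniformly bounded eigenfunctions. Condition (2) is easy to check.

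- It holds if $g(t)=O(\sqrt t)$ near zero, since $t\le s\max\{1,t/s\}$. This covers all $\frac12$-Hölder modifiers.
- It holds for concave modifiers, since they satisfy $g(t)\le g(s)\max\{1,t/s\}$ and are bounded on $[0,1]$. Together with the first item, this covers $t^\alpha$ for all $\alpha>0$.
- It fails for the $\alpha$-Hölder modifier $t^\alpha\sin^2(\log t)$ when $\alpha<\frac12$. To see this, take $s=e^{-\pi l}$ and $t=e^{\pi/2}s$ with integer $l\to\infty$. The Hölder exponent $\frac12$ is therefore sharp.

We outline the proofs, which appear in Appendix A. An operator identity bounds the error of a Lipschitz modifier by the error of the empirical covariance. A general $g$ is the sum of a Lipschitz part and a remainder, and a trace inequality controls the remainder through its envelope. For the converses, we build eigenspaces whose eigenvalue $s$ is observed as exactly $t$ many times at a chosen sample size.

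Slowing the decay also need not cost the usual $n^{-1/2}$ rate.

**Proposition 3.4.** *Suppose that the MSK exists and that $g(\lambda)=\int_0^\infty\frac{\lambda}{\lambda+t}\,d\rho(t)$ for a positive measure $\rho$ on $(0,\infty)$, as is the case for $\lambda^\alpha$ with $0<\alpha<1$. Put $\mathcal N_t(x)=\sum_i\frac{\lambda_i}{\lambda_i+t}\Phi_i(x)^2$. Then*
$$(\mathbb E\Delta_n^2)^{1/2}\le n^{-1/2}\int_0^\infty\|\mathcal N_t\|_{L^2(\mu)}\,d\rho(t).$$
*For a dot-product kernel and the uniform measure on a sphere, the right side equals $n^{-1/2}\sum_ig(\lambda_i)$.*

Convergence of the matrices carries over to prediction with a ridge.

**Corollary 3.5.** *Suppose that $\sum_i(g(\lambda_i)+G(\lambda_i))<\infty$ and that the pairs $(x_i,y_i)$ are i.i.d. with $\mathbb Ey_1^2<\infty$. For every fixed $\gamma>0$, $\tilde f_\gamma(x)-f_\gamma(x)\to0$ in probability.*

## 4 Modified Spectrum Kernels Without a Ridge

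In this section $y_i=f^*(x_i)+\epsilon_i$. The noise is i.i.d., independent of the inputs, with mean zero and variance $\sigma^2\in(0,\infty)$.

### 4.1 The Ridge Is Needed

**Proposition 4.1.** *There are a continuous kernel on the circle with eigenfunctions bounded by $\sqrt2$, and a Lipschitz modifier whose MSK exists, such that for $f^*=0$ the difference $\tilde f_0(x)-f_0(x)$ does not tend to zero in probability.*

The proof is in Appendix C. It follows that results about kernel interpolation with $k_g$ cannot be transferred to $\tilde f_0$, which requires its own analysis.

### 4.2 The Exact Condition for Consistency

We make three assumptions.

1. The set $\mathcal X\subset\mathbb R^D$ is compact, and for some $d,c_0,C_0>0$, closed balls satisfy $c_0r^d\le\mu(B(x,r))\le C_0r^d$ for all $x\in\mathcal X$ and $0<r\le1$.
2. For some $\nu>0$, the reproducing kernel Hilbert space $\mathcal H$ of $k$ consists of the restrictions to $\mathcal X$ of functions in $H^{\nu+D/2}(\mathbb R^D)$, with norm equivalent to the quotient norm.
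3. The modifier $g$ is nondecreasing and is positive on $(0,\infty)$.

These cover Matérn kernels on cubes and compact manifolds, with densities bounded above and below. They include the Laplace kernel on $\mathbb S^2$ from the experiment of Geifman et al. They also include the fully connected ReLU NTK with biases on a sphere, which has the same space $\mathcal H$ as the Laplace kernel (Chen and Xu, 2021). We do not assume that the MSK exists.

The predictor $\tilde f_0$ interpolates the data. Indeed, if $x=x_j$, then the null space of $g(K)$ is spanned by $e_N-e_j$. Its rows $N$ and $j$ therefore agree, its leading block is invertible, and (1) returns $y_j$. We write $R_n=\mathbb E(\tilde f_0(x)-f^*(x))^2$ for the excess risk.

**Theorem 4.2.** *Under Assumptions 1–3, the following are equivalent.*

*(a) $g$ is slowly varying at zero, that is, $g(2t)/g(t)\to1$ as $t\to0$.*

*(b) $R_n\to0$ for every $f^*\in\mathcal H$.*

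*(c) $\tilde f_0(x)-f^*(x)\to0$ in probability for every $f^*\in L^2(\mu)$.*

*(d) $\tilde f_0(x)-f^*(x)\to0$ in probability for some $f^*\in L^2(\mu)$.*

*When these hold, $\sum_ig(\lambda_i)=\infty$.*

So the ridgeless method is consistent only when the kernel it was designed to approximate does not exist. For example, a modifier producing the decay $1/(i\log^2i)$, which is benign for Gaussian features (Bartlett et al., 2020), does not suffice.

The proof is in Appendix B. The variance of $\tilde f_0(x)$ equals $\sigma^2$ times the squared coefficient of variation of $1/g$ under the spectral measure of $K$ at the test point. This measure lives at the scale $N^{-\beta}$, where
$$\beta=1+2\nu/d .$$
A slowly varying $g$ is almost constant at that scale. Conversely, small isolated clusters of sample points force the measure to place mass on both sides of a prescribed interval $(t,2t)$. Any growth of $g$ across that interval then produces variance.

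### 4.3 Rates and a Logarithmic Modifier

**Theorem 4.3.** *Under Assumptions 1–2 there are constants $c,C,n_0>0$, depending only on $k$ and $\mu$, with the following properties.*

1. *If $g(\lambda)=\lambda^\alpha$ with $0<\alpha\le1/(8\beta)$, then for $f^*\in\mathcal H$ and $n\ge n_0$,*
$$c\,\sigma^2\alpha^2\le R_n\le C\sigma^2\alpha^2+Cn^{-2\alpha}\|f^*\|_{\mathcal H}^2 .$$
2. *If $g(\lambda)=1/\log(1+1/\lambda)$, then $R_n\to0$ for every $f^*\in L^2(\mu)$. For $f^*\in\mathcal H$ and $n\ge n_0$,*
$$\frac{c\,\sigma^2}{\log^2n}\le R_n\le\frac{C(\sigma^2+\|f^*\|_{\mathcal H}^2)}{\log^2n}.$$
3. *No fixed $g$ satisfying Assumption 3 has $R_n=O((\log n)^{-2-\delta})$, for any $\delta>0$ and any $f^*\in L^2(\mu)$.*

Part 1 quantifies the observation that slower decay reduces overfitting. The predictor in part 2 has the closed form
$$\tilde f_0(x)=-\frac1{A_{NN}}\sum_{j\le n}A_{Nj}\,y_j,\qquad A=\log(I+K^{-1}).$$
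It uses a fixed base kernel and requires no knowledge of $d$ or $\sigma$.

## 5 Related Works

Transforming the eigenvalues of a kernel matrix goes back at least to Chapelle et al. (2002). The closest result to Section 3 is the theorem of Geifman et al. (2024) recalled above. Zhai et al. (2024) analyzed a related estimator. Their guarantees for a known transformation cover power series with nonnegative coefficients, which cannot slow the decay.

Koltchinskii and Giné (2000) and Rosasco et al. (2010) studied the spectral convergence of kernel matrices, and we use the covariance formulation of the latter. Stankewitz and Wahl (2026) bound the error of individual eigenspaces under a local Weyl law in place of bounded eigenfunctions. Theorems 3.2 and 3.3 instead turn on the combined effect of the small eigenvalues, which need not be estimated accurately.

Interpolation with Sobolev kernels is inconsistent in fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023; see also Karhadkar et al., 2026). This corresponds to $g(\lambda)=\lambda$ in Theorem 4.2, and our use of bump functions comes from this literature. The leave-one-out identity in Appendix B is classical, and Bachmann et al. (2022) give its spectral form. Appendix C uses the self-regularization of the spectrum $1/(i\log^2i)$ described by Barzilai and Shamir (2024).

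Interpolators with parameters tuned to the sample size can achieve polynomial rates (Belkin et al., 2019; Haas et al., 2023), which are much faster than ours. The classical interpolator without tuning is the Hilbert kernel estimate (Devroye et al., 1998). Its pointwise risk is asymptotic to $\sigma^2/\log n$ (Mitra and Sire, 2021), and its exponent must match the dimension (Barzilai et al., 2025). The logarithmic modifier has mean risk of order $1/\log^2n$ and does not use the dimension.

## 6 Conclusion

Of the three assumptions behind the MSK construction, bounded eigenfunctions can be removed, the Lipschitz condition should be replaced by (2), and the ridge is essential. Without the ridge, the construction is a different estimator, whose consistency is decided by slow variation of $g$. That criterion is proved here for monotone modifiers and Sobolev kernels. We have not treated kernels with exponentially decaying spectra, or the assumptions in the analysis of preconditioned gradient descent by Geifman et al.

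## Appendix A: Consistency of the Modified Matrix

Let $u_i=n^{-1/2}(\Phi_i(x_1),\dots,\Phi_i(x_n))^T$, and define $S:\ell^2\to\mathbb R^n$ by $Se_i=\sqrt{\lambda_i}\,u_i$. With $\phi(x)=(\sqrt{\lambda_i}\Phi_i(x))_i$, we have
$$K=SS^*,\qquad \hat T:=S^*S=\frac1n\sum_j\phi(x_j)\otimes\phi(x_j),\qquad T:=\mathbb E\hat T=\operatorname{diag}(\lambda_i).$$
Since $\mathbb E\|\phi\otimes\phi\|_{HS}=\sum_i\lambda_i<\infty$, the strong law in Hilbert space gives $\|\hat T-T\|_{HS}\to0$ a.s. For any summable $a_i\ge0$, the scalar strong law applied to $\sum_ia_i\Phi_i^2$ gives
$$\sum_ia_i\|u_i\|^2\to\sum_ia_i\quad\text{a.s.} \tag{3}$$

**Lemma A.1.** *If $g$ is an $L$-Lipschitz modifier, then $\Delta_n\le2L\|\hat T-T\|_{HS}$.*

*Proof.* Put $h(t)=g(t)/t$ and $h(0)=0$, so that $|h|\le L$. The singular value decomposition of $S$ gives $g(K)=Sh(\hat T)S^*$, and $K_g=Sh(T)S^*$ by definition. With $H=h(\hat T)-h(T)$,
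$$\Delta_n^2=\operatorname{tr}\big((\hat TH)^2\big)\le\|\hat TH\|_{HS}^2,\qquad \hat TH=g(\hat T)-g(T)-(\hat T-T)h(T).$$
It remains to use the classical inequality $\|g(\hat T)-g(T)\|_{HS}\le L\|\hat T-T\|_{HS}$. To verify it, take an eigenbasis $(\hat e_j)$ of $\hat T$. The $(j,i)$ entries of the two differences are $(g(\hat\lambda_j)-g(\lambda_i))\langle\hat e_j,e_i\rangle$ and $(\hat\lambda_j-\lambda_i)\langle\hat e_j,e_i\rangle$. ∎

For a modifier $\psi$ and $\Lambda\ge1$, let $G_{\psi,\Lambda}(s)=\sup_{0<t\le\Lambda}\psi(t)^2\min\{1,s/t\}$. The next lemma is a variant of the Peierls trace inequality.

**Lemma A.2.** *If $\|K\|\le\Lambda$, then $\|\psi(K)\|_F^2\le\sum_iG_{\psi,\Lambda}(\lambda_i)(1+\|u_i\|^2)$.*

*Proof.* Let $j$ range over the positive eigenvalues $\hat\lambda_j$ of $\hat T$, which are those of $K$. The weights $p_{ij}=\langle e_i,\hat e_j\rangle^2$ satisfy
$$\sum_ip_{ij}=1,\qquad\sum_jp_{ij}\le1,\qquad\sum_jp_{ij}\hat\lambda_j=\lambda_i\|u_i\|^2.$$
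By definition, $\psi(\hat\lambda_j)^2\le G_{\psi,\Lambda}(\lambda_i)(1+\hat\lambda_j/\lambda_i)$. Multiply by $p_{ij}$ and sum over $i$ and $j$. ∎

**Proof of Theorem 3.2(1).** For $L\in\mathbb N$, let $g_L(t)=\inf_{s\ge0}\{g(s)+L|t-s|\}$. This is an $L$-Lipschitz modifier. It increases to $g$ as $L\to\infty$, uniformly on compact sets by Dini's theorem. Put $\psi_L=g-g_L$ and $\Lambda=1+\|T\|$. Almost surely, $\|K\|\le\Lambda$ for all large $n$.

Apply Lemma A.1 to $g_L$ and Lemma A.2 to $\psi_L$, and use $\|K_{\psi_L}\|_F\le\operatorname{tr}K_{\psi_L}$. Together with (3), this gives
$$\limsup_n\Delta_n\le\Big(2\sum_iG_{\psi_L,\Lambda}(\lambda_i)\Big)^{1/2}+\sum_i\psi_L(\lambda_i)\quad\text{a.s.}$$
Each summand tends to zero as $L\to\infty$. Moreover, $\psi_L\le g$ and $G_{\psi_L,\Lambda}(s)\le G(s)+s\max_{[1,\Lambda]}g^2$. Both sums therefore tend to zero by dominated convergence. ∎

In the next two proofs, $B=\max_{[0,1]}g$.

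**Proof of Theorem 3.2(2).** Choose $t_i\in(0,1]$ such that $g(t_i)^2\pi_i\ge G(\lambda_i)/2$, where $\pi_i=\min\{1,\lambda_i/t_i\}$. Partition the indices into finite blocks $I_1,I_2,\dots$ with
$$\Sigma_j:=\sum_{i\in I_j}g(t_i)^2\pi_i\ge j,$$
and put $n_j=2^j|I_j|$.

For each $i\in I_j$, take two subintervals $U_i,U_i'$ of $[0,1]$, each of length $p_i=\pi_i/(2n_j)$. Their total length is at most $\sum_j2^{-j}=1$, so they can all be disjoint. Let $\Phi_i$ equal $\sqrt{n_jt_i/\lambda_i}$ on $U_i$, a constant on $U_i'$, and zero elsewhere. Since $p_in_jt_i/\lambda_i\le\frac12$, the constant can be chosen so that $\|\Phi_i\|_{L^2}=1$.

Take $n=n_j$ uniform samples. The vectors $u_i$ are orthogonal, so the nonzero eigenvalues of $K$ are the nonzero numbers $\lambda_i\|u_i\|^2$. For $i\in I_j$, let $F_i$ be the event that exactly one sample falls in $U_i$ and none in $U_i'$. On $F_i$ we have $\lambda_i\|u_i\|^2=t_i$. Hence
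$$\|g(K)\|_F^2\ge Y:=\sum_{i\in I_j}g(t_i)^2\,1_{F_i}.$$

Now $\mathbb P(F_i)=np_i(1-2p_i)^{n-1}\in[\pi_i/(2e),\pi_i/2]$, and $\mathbb P(F_i\cap F_l)\le\pi_i\pi_l/4$ for $i\ne l$. Thus $\mathbb EY\ge\Sigma_j/(2e)$ and $\mathbb EY^2\le B^2\Sigma_j/2+\Sigma_j^2/4$. By the Paley–Zygmund inequality, $Y\ge j/(4e)$ with probability bounded away from zero. On the other hand, $\|K_g\|_F\le\operatorname{tr}K_g$ is bounded in probability by (3). ∎

**Proof of Theorem 3.3.** Condition (2) says that $G(s)\le C(s+g(s))$ on $(0,1]$. So (a) implies (b) by Theorem 3.2, and (b) clearly implies (c). Suppose that (a) fails. Then
$$\Gamma(s,t)=\frac{g(t)^2\min\{1,s/t\}}{s+g(s)}$$
is unbounded on $(0,1]^2$. We construct a kernel violating (c), one eigenspace at a time.

*Parameters.* Start with $\varepsilon_1=\frac12$. At step $j$ we are given $\varepsilon_j$ and the total dimension $r_j=\sum_{l<j}m_l$ of the earlier blocks. Choose $s_j,t_j$ such that $\Gamma_j=\Gamma(s_j,t_j)$ satisfies
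$$\varepsilon_j\Gamma_j\ge4\max\{j,\,24B^2(r_j+1)\}.$$
Then $s_j+g(s_j)\le B^2/\Gamma_j\le\varepsilon_j$. Hence there is a power of two $m_j$ with
$$\varepsilon_j/2<m_j(s_j+g(s_j))\le\varepsilon_j.$$

The number $n^*=m_j\min\{1,s_j/t_j\}$ satisfies $n^*g(t_j)^2\ge\varepsilon_j\Gamma_j/2$, and so $n^*\ge48(r_j+1)$. Put $n_j=\lfloor n^*\rfloor\ge n^*/2$. Then
$$24r_j\le n_j\le m_j,\qquad n_jg(t_j)^2\ge j,\qquad\theta_j:=\frac{n_jt_j}{2m_js_j}\le\frac12 .$$
Finally, choose $0<\varepsilon_{j+1}\le\varepsilon_j/2$ so small that $g\ge g(t_j)/2$ on $[t_j,t_j+4\varepsilon_{j+1}]$.

*The kernel.* Let $\mathcal X=\prod_j\mathcal X_j$, where $\mathcal X_j=\{1,\dots,m_j\}\times\{0,1\}\times\{\pm1\}$, with the product of the uniform measures. This is a compact metrizable space. Write the $j$-th coordinate of $x$ as $(a,b,\varsigma)$. Let $\mathsf H$ be a Hadamard matrix of order $m_j$, and define
$$\Phi_{j,l}(x)=\varsigma\,\zeta_b\,\mathsf H_{la}\quad(1\le l\le m_j),\qquad\zeta_0=\sqrt{2\theta_j},\quad\zeta_1=\sqrt{2-2\theta_j}.$$
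These functions are continuous and bounded by $\sqrt2$. They are orthonormal within a block. They are orthogonal across blocks because they are independent and centered.

Give block $j$ the eigenvalue $s_j$. Since $\sum_jm_j(s_j+g(s_j))\le1$, the series for $k$ and $k_g$ converge uniformly, and $\|K_g\|_F\le\operatorname{tr}K_g\le2$.

*The spectrum at $n=n_j$.* Block $j$ contributes $s_jm_j\,\varsigma\varsigma'\zeta_b\zeta_{b'}1\{a=a'\}$ to the kernel. Suppose that sample $i$ has $b=0$ and shares its value of $a$ with no other sample. Then $e_i$ is an eigenvector of this block's kernel matrix, with eigenvalue $2\theta_js_jm_j/n=t_j$.

Let $Y$ count such samples. We have $\mathbb EY=\frac n2(1-1/m_j)^{n-1}\ge n/6$ and $Y\le n$. Therefore $Y\ge n/12$ with probability at least $1/12$.

On this event, the eigenvalue $t_j$ still has multiplicity at least $Y-r_j\ge n/24$ after the earlier blocks are added, since they have rank at most $r_j$. The later blocks add a positive semidefinite matrix of trace at most $2\sum_{l>j}\varepsilon_l\le4\varepsilon_{j+1}$. By Weyl's inequality, $K$ has at least $n/24$ eigenvalues in $[t_j,t_j+4\varepsilon_{j+1}]$. Thus $\|g(K)\|_F^2\ge j/96$ with probability at least $1/12$, and (c) fails. ∎

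**Proof of Proposition 3.4.** Fix $t>0$ and let $g_t(\lambda)=\lambda/(\lambda+t)$. Put
$$U=S(T+t)^{-1/2},\qquad Q=(T+t)^{-1/2}(\hat T+t)(T+t)^{-1/2}.$$
The operator $Q$ is boundedly invertible and $Q\succeq U^*U$, so $V=UQ^{-1/2}$ is a contraction. We have $g_t(K)=S(\hat T+t)^{-1}S^*=VV^*$ and $K_{g_t}=UU^*=VQV^*$. Hence
$$\|g_t(K)-K_{g_t}\|_F\le\|Q-I\|_{HS}.$$
The operator $Q-I$ is a centered average of $n$ i.i.d. rank-one operators with Hilbert–Schmidt norms $\mathcal N_t(x_j)$. So $\mathbb E\|Q-I\|_{HS}^2\le\|\mathcal N_t\|_{L^2}^2/n$. Integrate against $\rho$ and apply Minkowski's inequality. On the sphere, the addition theorem shows that $\mathcal N_t$ is the constant $\sum_ig_t(\lambda_i)$. ∎

We will use the following fact twice. If $\xi_1,\dots,\xi_N\ge0$ are exchangeable with average $\bar\xi$, then
$$\mathbb P(\xi_N>\delta)=\mathbb E\,\tfrac1N\#\{i:\xi_i>\delta\}\le\mathbb E\min\{1,\bar\xi/\delta\}. \tag{4}$$
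In particular, if $\bar\xi\to0$ in probability, then so does $\xi_N$.

**Proof of Corollary 3.5.** Let $E=g(K)-K_g$, formed on $N$ points. By the resolvent identity,
$$|\tilde f_\gamma(x)-f_\gamma(x)|\le\big(\gamma^{-1}\|Ee_N\|+\gamma^{-2}\|[K_g]_{N,1:n}\|\,\|E\|_F\big)\|\mathbf y\| .$$
Theorem 3.2 gives $\|E\|_F\to0$. Applying (4) to $\xi_i=N\|Ee_i\|^2$ gives $\|Ee_N\|=o_P(N^{-1/2})$. Finally, $\mathbb E\|[K_g]_{N,1:n}\|^2\le N^{-1}\sum_ig(\lambda_i)^2$ and $\|\mathbf y\|=O_P(N^{1/2})$. ∎

## Appendix B: Analysis of the Ridgeless Predictor

Assumptions 1–2 are in force, and constants in Lemmas B.1–B.3 depend only on $k$ and $\mu$. By Sobolev embedding, $k$ is continuous. Put $k_z=k(z,\cdot)$, $\kappa=\max_zk(z,z)$ and $\tau=N^{-\beta}$. Note that $\|K\|\le\operatorname{tr}K\le\kappa$.

### B.1 The Spectrum Seen from the Test Point

We begin with two standard properties of Sobolev spaces.

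**Lemma B.1.** *There are $q\in\mathbb N$ and $C_1>0$ such that the following hold for $0<r\le1$.*

1. *For each $x\in\mathcal X$ there is a subspace $V\subset\mathcal H$ with $\dim V\le q$ such that $\operatorname{dist}(k_z,V)^2\le C_1r^{2\nu}$ for all $z\in\mathcal X\cap B(x,r)$.*
2. *If $z_1,\dots,z_l\in\mathcal X$ have mutual distances at least $r$ and $a\in\mathbb R^l$, then some $f\in\mathcal H$ equals $a_j$ on each $B(z_j,r/4)$, vanishes outside $\bigcup_jB(z_j,r/2)$, and has $\|f\|_{\mathcal H}^2\le C_1r^{-2\nu}\|a\|^2$.*

*Proof.* (1) Let $F(z)=\int\hat F(\xi)e^{i\xi\cdot z}d\xi$ be the minimal-norm extension of $f\in\mathcal H$, which depends linearly on $f$. Put $p=\lfloor\nu\rfloor$. Let $\pi_f$ be the Taylor polynomial of degree $p$ at $x$ of the part of $F$ with $|\xi|\le1/r$. For $|z-x|\le r$, Taylor's formula and Cauchy–Schwarz give
$$
\begin{aligned}
|f(z)-\pi_f(z)|&\le\int|\hat F(\xi)|\min\{1,r|\xi|\}^{p+1}d\xi\\
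&\le C\|f\|_{\mathcal H}\Big(\int\frac{\min\{1,r|\xi|\}^{2p+2}}{|\xi|^{2\nu+D}}\,d\xi\Big)^{1/2}=C'r^\nu\|f\|_{\mathcal H}.
\end{aligned}
$$
The last integral converges because $0<\nu<p+1$. The $q=\binom{D+p}{p}$ coefficients of $\pi_f$ are bounded linear functionals of $f$. Let $V$ be the span of their representers.

(2) Fix a smooth $\chi$ that equals one on $B(0,\frac14)$ and is supported in the interior of $B(0,\frac12)$. Put $F=\sum_ja_j\chi((\cdot-z_j)/r)$. The supports are disjoint, so $\|F\|_{H^m}^2\le C_mr^{D-2m}\|a\|^2$ for every integer $m\ge0$. The interpolation inequality between $L^2$ and $H^m$ extends this bound to the order $\nu+D/2$. ∎

The sample points are a.s. distinct, so part 2 implies $K\succ0$. Write $P_{\le t}$, $P_{>t}$ and so on for the spectral projections of $K$, and $\mathbf f=(f(x_i))_{i\le N}$. The minimal-norm interpolant of $\mathbf f$ has squared norm $\mathbf f^TK^{-1}\mathbf f/N$. For $f\in\mathcal H$ this gives
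$$\mathbf f^TK^{-1}\mathbf f\le N\|f\|_{\mathcal H}^2,\qquad\|P_{\le t}\mathbf f\|^2\le tN\|f\|_{\mathcal H}^2. \tag{5}$$

Let $\mathfrak m_i$ be the spectral measure of $K$ at $e_i$, that is, the probability measure with $\int h\,d\mathfrak m_i=h(K)_{ii}$. Let $\tau Z$ be a uniformly chosen eigenvalue of $K$. By exchangeability,
$$\mathbb E\int h\,d\mathfrak m_N=\mathbb E\,h(\tau Z). \tag{6}$$

**Lemma B.2.** *For all $s\ge0$, $\mathbb P(|\log Z|>s)\le Ce^{-s/\beta}$. Moreover, for $f\in L^2(\mu)$ and $0<u\le1$,*
$$\tfrac1N\mathbb E\|P_{\le u\tau}\mathbf f\|^2\le Cu^{1/\beta}\|f\|_{L^2}^2. \tag{7}$$

*Proof.* By the lower mass bound, $\mathcal X$ is covered by at most $Cr^{-d}$ balls of radius $r$ centered in $\mathcal X$. Decompose each $k_{x_i}$ along the sum of the corresponding subspaces from Lemma B.1(1) and its orthogonal complement. This writes $K$ as a matrix of rank at most $Cr^{-d}$ plus a positive semidefinite matrix of trace at most $C_1r^{2\nu}$. Hence
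$$\operatorname{tr}P_{>t}\le Cr^{-d}+C_1r^{2\nu}/t.$$
For $t\le1$, the choice $r=t^{1/(d+2\nu)}$ gives $\operatorname{tr}P_{>t}\le Ct^{-1/\beta}$. For $t>1$ the same bound follows from $\operatorname{tr}K\le\kappa$. Thus $\mathbb P(Z>u)\le Cu^{-1/\beta}$ for all $u>0$.

For the lower tail, let $u\le1$ and $r=(u^{1/\beta}/N)^{1/d}$. Call $i$ *crowded* if $B(x_i,r)$ contains another sample point. Conditionally on $x_i$, this has probability at most $C_0u^{1/\beta}$.

Given $a\in\mathbb R^N$, let $a'$ be obtained by setting the crowded coordinates to zero. Lemma B.1(2), with centers at the uncrowded points, gives an interpolant of $a'$ at all $N$ points. By (5),
$$\|P_{\le u\tau}a'\|^2\le u\tau NC_1r^{-2\nu}\|a\|^2=C_1u^{1/\beta}\|a\|^2.$$
Consequently,
$$\|P_{\le u\tau}a\|^2\le2C_1u^{1/\beta}\|a\|^2+2\sum_{i\text{ crowded}}a_i^2.$$
Taking expectations with $a=\mathbf f$ gives (7). Taking $a=e_N$ gives $\mathbb P(Z\le u)\le Cu^{1/\beta}$. ∎

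**Lemma B.3.** *There are $c,c_1,N_0>0$ such that for $N\ge N_0$ and each $t\in[c_1\tau/2,c_1\tau]$, with probability at least $c$,*
$$\mathfrak m_N((0,t])\ge c\quad\text{and}\quad\mathfrak m_N([2t,\infty))\ge c.$$

*Proof.* Put $M=q+1$, $c_1=1/(8C_1)$ and $R=N^{-1/d}$. Fix $\eta\in(0,\frac14]$ with $MC_1\eta^{2\nu}\le c_1/4$. Let $J_i$ be the set of indices of the sample points in $B(x_i,\eta R)$. Let $F_i$ be the event that $|J_i|=M$ and that $B(x_i,R)$ contains no further sample point. For large $N$,
$$\mathbb P(F_i)\ge\binom{N-1}{q}\Big(\frac{c_0\eta^d}{N}\Big)^q\Big(1-\frac{C_0}N\Big)^N\ge c'>0 .$$
Suppose that $F_i$ holds, and write $J=J_i$.

*Mass above $2t$.* Lemma B.1(2), with the single center $x_i$ and radius $R$, gives an interpolant of the indicator vector $\mathbf 1_J$. By (5),
$$\|P_{<2t}\mathbf 1_J\|^2\le2tNC_1R^{-2\nu}=2C_1t/\tau\le\tfrac14.$$
For each $j\in J$ we therefore have $1=\langle e_j,\mathbf 1_J\rangle\le\sqrt M\|P_{\ge2t}e_j\|+\frac12$. Hence $\mathfrak m_j([2t,\infty))\ge1/(4M)$.

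*Mass below $t$.* Let $V$ be given by Lemma B.1(1) for $B(x_i,\eta R)$. Since $M>\dim V$, there is a unit vector $a$ supported on $J$ such that $\sum_ja_jk_{x_j}$ is orthogonal to $V$. Then
$$a^TKa=\frac1N\Big\|\sum_ja_jk_{x_j}\Big\|_{\mathcal H}^2\le MC_1\eta^{2\nu}\tau\le t/2 .$$
So $\|P_{\le t}a\|^2\ge\frac12$. The trace of a positive semidefinite matrix bounds its norm, and thus $\sum_{j\in J}(P_{\le t})_{jj}\ge\frac12$. Hence some $j\in J$ has $\mathfrak m_j((0,t])\ge1/(2M)$.

*Counting.* Call $j$ *split* if both masses are at least $1/(4M)$. We have shown that $J_i$ contains a split index whenever $F_i$ holds. If $F_i$ holds and $J_i$ meets $J_{i'}$, then $|x_i-x_{i'}|\le2\eta R<R$, and so $i'\in J_i$. Each index thus lies in $J_i$ for at most $M$ values of $i$ for which $F_i$ holds. There are therefore at least $M^{-1}\sum_i1_{F_i}$ split indices. By exchangeability, $N$ is split with probability at least $c'/M$. ∎

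Every sufficiently small $t$ lies in $[c_1\tau/2,c_1\tau]$ for some $N\ge N_0$, because the ratio of consecutive values of $\tau$ tends to one.

### B.2 Bias and Variance

Let $g$ satisfy Assumption 3, and put $A=g(K)^{-1}$. Block inversion turns (1) into $\tilde f_0(x)=\sum_{j\le n}\omega_jy_j$ with $\omega_j=-A_{Nj}/A_{NN}$. Define $b_i=(A\mathbf f^*)_i/A_{ii}$ and $v=\|\omega\|^2$. Then
$$\tilde f_0(x)-f^*(x)=-b_N+\sum_{j\le n}\omega_j\epsilon_j,\qquad R_n=\mathbb Eb_N^2+\sigma^2\,\mathbb Ev. \tag{8}$$
With $w(\lambda)=g(\tau)/g(\lambda)$ and $\bar w=\int w\,d\mathfrak m_N$,
$$v=\frac{(A^2)_{NN}}{A_{NN}^2}-1=\int\Big(\frac w{\bar w}-1\Big)^2d\mathfrak m_N. \tag{9}$$

*Upper bound on the variance.* The mean minimizes the squared deviation, and $\bar w^{-2}\le\int w^{-2}d\mathfrak m_N$ by Jensen's inequality. So $v\le\int(w-1)^2d\mathfrak m_N\int w^{-2}d\mathfrak m_N$. Put $W=w(\tau Z)$. Cauchy–Schwarz, Jensen's inequality and (6) give
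$$\mathbb Ev\le\big(\mathbb E(W-1)^4\;\mathbb EW^{-4}\big)^{1/2}. \tag{10}$$

*Lower bound on the variance.* Take $N$ and $t$ as in Lemma B.3. Put $\varrho=g(t)/g(2t)\le1$ and $z=w(t)/\bar w$. On the event of that lemma, monotonicity of $w$ gives $v\ge c[(z-1)_+^2+(1-\varrho z)_+^2]$. Also,
$$(z-1)_++(1-\varrho z)_+\ge\varrho(z-1)+1-\varrho z=1-\varrho.$$
Hence
$$\mathbb P\Big(v\ge\frac c2\Big(1-\frac{g(t)}{g(2t)}\Big)^2\Big)\ge c. \tag{11}$$

*Bias.* Since $\int\lambda\,d\mathfrak m_i=K_{ii}\le\kappa/N$, at least half of the mass of $\mathfrak m_i$ lies in $(0,2\kappa/N]$. Therefore, for every $i$,
$$A_{ii}\ge\frac1{2g(2\kappa/N)}. \tag{12}$$
Let $L_g=\sup_{0<\lambda\le\kappa}\lambda/g(\lambda)^2$. For $f,f^*\in\mathcal H$, equations (5) and (12) and exchangeability give
$$\tfrac1N\|A\mathbf f\|^2\le L_g\|f\|_{\mathcal H}^2,\qquad\mathbb Eb_N^2\le4L_g\,g(2\kappa/N)^2\|f^*\|_{\mathcal H}^2. \tag{13}$$

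### B.3 Proof of Theorem 4.2

**(a) implies (b).** Put $\varepsilon=1/(16\beta)$ and $\Lambda=\max\{1,\kappa\}$. For small $t$ we have $g(2t)\le2^\varepsilon g(t)$. Iterating and using monotonicity gives Potter's bound
$$g(t)/g(s)\le C_g\,(t/s)^\varepsilon\qquad(0<s\le t\le\Lambda). \tag{14}$$
Thus $W^{\pm8}\le C_g^8e^{|\log Z|/(2\beta)}$, which has bounded expectation by Lemma B.2.

By (a) and monotonicity, $w(u\tau)\to1$ uniformly for $u$ in compact subsets of $(0,\infty)$. Since $\log Z$ is bounded in probability, $W\to1$ in probability, and hence in $L^4$. By (10), $\mathbb Ev\to0$.

Also, (14) gives $g(\lambda)\ge c_g\lambda^\varepsilon$ on $(0,\Lambda]$, so $L_g<\infty$. By (13), $\mathbb Eb_N^2\to0$, and (8) gives (b).

**(a) implies (c).** We have $w\le1$ above $\tau$. By (14), $w^2\le C4^{\varepsilon l}$ on $(2^{-l-1}\tau,2^{-l}\tau]$. So (7) gives, uniformly in $N$,
$$\tfrac1N\mathbb E\|w(K)\mathbf f\|^2\le\Big(1+C\sum_{l\ge0}4^{\varepsilon l}2^{-l/\beta}\Big)\|f\|_{L^2}^2\le C'\|f\|_{L^2}^2 .$$
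For $f\in\mathcal H$, the left side is at most $g(\tau)^2L_g\|f\|_{\mathcal H}^2$ by (13), and this tends to zero. The space $\mathcal H$ contains the restrictions of all smooth functions, so it is dense in $L^2(\mu)$. It follows that for every $f^*\in L^2(\mu)$,
$$\mathbb E\,(w(K)\mathbf f^*)_N^2=\tfrac1N\mathbb E\|w(K)\mathbf f^*\|^2\to0. \tag{15}$$
Now $b_N=(w(K)\mathbf f^*)_N/\bar w$, and $\mathbb E|\bar w-1|\le\mathbb E|W-1|\to0$. So $b_N\to0$ in probability. Together with $\mathbb Ev\to0$, this proves (c).

Each of (b) and (c) implies (d).

**(d) implies (a).** If (a) fails, then $g(t)/g(2t)$ stays bounded away from one along a sequence $t\to0$. By (11), there is $v_0>0$ such that $\mathbb P(v\ge v_0)\ge c$ for infinitely many $N$.

Condition on inputs with $v\ge v_0$. Let $X$ be the error in (8), and let $X'$ be the error with an independent copy of the noise. Then $X-X'=\sum_j\omega_j\xi_j$, where the $\xi_j$ are i.i.d., symmetric and nondegenerate. Choose $\delta>0$ with $p=\mathbb P(|\xi_1|>\delta)>0$.

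The sum $\sum_j\omega_j^21\{|\xi_j|>\delta\}$ lies in $[0,v]$ and has mean $pv$. It is therefore at least $pv/2$ with probability at least $p/2$. Given the $|\xi_j|$, the difference $X-X'$ is a Rademacher sum. By Paley–Zygmund, its absolute value is at least half its standard deviation with probability at least $3/16$. Hence, conditionally on the inputs,
$$\mathbb P\Big(|X|\ge\tfrac\delta4\sqrt{pv_0/2}\Big)\ge\tfrac12\,\mathbb P\Big(|X-X'|\ge\tfrac\delta2\sqrt{pv_0/2}\Big)\ge\frac{3p}{64}.$$
This holds for every $f^*$, so (d) fails.

**The MSK does not exist.** Assume (a). Apply Lemma A.2 to $\psi(t)=t^{\varepsilon/2}$, for which $G_{\psi,\Lambda}(s)\le s^\varepsilon$. Taking expectations gives
$$N^{1-\beta\varepsilon}\,\mathbb EZ^\varepsilon=\mathbb E\operatorname{tr}K^\varepsilon\le2\sum_i\lambda_i^\varepsilon\le\frac2{c_g}\sum_ig(\lambda_i).$$
By Lemma B.2, $\mathbb EZ^\varepsilon$ is bounded away from zero, so the left side tends to infinity. ∎

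### B.4 Proof of Theorem 4.3

(1) Here $W=Z^{-\alpha}$, so $|W-1|\le\alpha|\log Z|e^{\alpha|\log Z|}$. Since $4\alpha\le1/(2\beta)$, Lemma B.2 and (10) give $\mathbb Ev\le C\alpha^2$. Inequality (11) gives $\mathbb Ev\ge c(1-2^{-\alpha})^2\ge c'\alpha^2$. The bias bound is (13), with $L_g=\kappa^{1-2\alpha}$.

(2) Let $a(\lambda)=1/g(\lambda)=\log(1+1/\lambda)$. Since $|\lambda a'(\lambda)|\le1$, we have $|a(\tau Z)-a(\tau)|\le|\log Z|$. By (12), $A_{NN}\ge c\log N$. Then (9), (6) and Lemma B.2 give
$$\mathbb Ev\le\frac{C\,\mathbb E\log^2Z}{\log^2N}\le\frac{C'}{\log^2N}.$$
Also $L_g\le1$, because $\log(1+z)\le\sqrt z$. So (13) bounds the bias by $C\|f^*\|_{\mathcal H}^2/\log^2N$.

The lower bound follows from (11), since $1-g(t)/g(2t)\sim\log2/\log(1/t)$ as $t\to0$. Finally, $\bar w=A_{NN}/a(\tau)$ is bounded below by a positive constant. Since $g$ is slowly varying, (15) gives $\mathbb Eb_N^2\to0$ for every $f^*\in L^2(\mu)$.

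(3) For large $l$, apply (11) with $t=2^{-l}$ and a corresponding $N$, for which $\log N\asymp l$. The stated rate would give
$$1-\frac{g(2^{-l})}{g(2^{-l+1})}=O(l^{-1-\delta/2}).$$
These numbers are summable, so the product of the ratios converges to a positive limit. This contradicts $g(2^{-l})\to0$. ∎

## Appendix C: Necessity of the Ridge

**Proof of Proposition 4.1.** Let $\mu$ be uniform on the circle. Put $\ell(u)=1/(u\log^2u)$ for $u\ge2$, and
$$k(\theta,\theta')=\sum_{j\in\mathbb Z}\ell(|j|+2)\,e^{ij(\theta-\theta')}.$$
This kernel is continuous and strictly positive definite. Its real eigenfunctions are bounded by $\sqrt2$.

Define $g(0)=0$ and $g(\ell(u))=u^{-2}$, and let $g$ be constant above $\ell(2)$. At $\lambda=\ell(u)$ with $u>2$,
$$\frac{\lambda g'(\lambda)}{g(\lambda)}=\frac2{1+2/\log u}\in(0,2). \tag{16}$$
In particular, $0\le g'\le2\log^2u/u\le2$, so $g$ is Lipschitz.

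*The predictor $f_0$.* The kernel $k_g$ has eigenvalues $(|j|+2)^{-2}$. Its Hilbert space is $H^1(\mathbb S^1)$, which is the trace space of $H^{3/2}(\mathbb R^2)$. So Theorem 4.2 applies to the kernel $k_g$ with the identity modifier. The identity is not slowly varying, and hence $f_0(x)$ does not tend to zero in probability.

*The predictor $\tilde f_0$.* Let $K^{>m}$ be the part of $K$ coming from the frequencies $|j|>m$. Its diagonal is constant, so $K^{>m}=(\gamma_m/N)I+E_m$, where $E_m$ has zero diagonal and
$$\gamma_m=2\sum_{j>m}\ell(j+2)\sim\frac2{\log m},\qquad\mathbb E\|E_m\|_F^2\le2\sum_{j>m}\ell(j+2)^2\le\frac C{m\log^4m}.$$
Put $t=2/(N\log N)$. We use two values of $m$.

- For $m=N^3$, we have $\gamma_m/N\sim t/3$ and $\|E_m\|_F=o_P(t)$. Since $K\succeq K^{>m}$, all eigenvalues of $K$ exceed $t/4$ with probability tending to one.
- For $m=\lceil N/\log N\rceil$, we have $\gamma_m/N\sim t$ and $\|E_m\|_F^2=o_P(Nt^2)$. Also, $K-K^{>m}$ has rank $o(N)$. By interlacing, for each $\delta>0$, all but $o_P(N)$ eigenvalues of $K$ lie in $[(1-\delta)t,(1+\delta)t]$.

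Let $w(\lambda)=g(t)/g(\lambda)$. By (16) and monotonicity, $|\log w(\lambda)|\le2|\log(\lambda/t)|$, and $w\le16$ on $[t/4,\infty)$. The two items therefore give $\frac1N\|w(K)-I\|_F^2\to0$ in probability. By (4), $\|(w(K)-I)e_N\|\to0$ in probability.

The weights of $\tilde f_0(x)$ are $\omega_j=-w(K)_{Nj}/w(K)_{NN}$, so $\|\omega\|\to0$ in probability. Since $f^*=0$, Chebyshev's inequality, applied conditionally on the inputs, gives $\tilde f_0(x)\to0$ in probability. Hence $\tilde f_0(x)-f_0(x)$ does not tend to zero in probability. ∎
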